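# Nearly Instance-Optimal Set-Size Dependent Combinatorial Bandits in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In set-size dependent combinatorial bandits (SSD-CMAB), the mean of each of $M$ base arms depends on the size of the chosen set, and all sizes share one unknown ranking of the arms. Existing efficient algorithms can exceed the optimal instance-dependent regret by an unbounded factor, while generic optimal algorithms optimize over $M!$ rankings. We give a polynomial-time algorithm whose coefficient of $\log T$ is within $O(\log^3 M)$ of optimal on every nondegenerate Gaussian instance.

We also determine the price of efficiency in the more general set dependent model, where super arms have at most $L$ elements. A factor $O(L)$ is achievable in polynomial time. Under the Hypergraph Dense versus Random conjecture, a factor $L^{1-\varepsilon}$ is not, and this separation already appears at polynomial horizons.

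## 1 Introduction

A combinatorial semi-bandit learner repeatedly selects a set of base arms, observes their rewards and collects the sum. When the selected arms share bandwidth or attention, their means depend on how many are selected. Anonymous (henceforth [SSD]) modeled this by giving each arm one mean per set size, subject to *order preservation*: every size ranks the arms in the same way.

Order preservation lets a comparison made at one size be reused at another. The learner must therefore decide which comparisons to make, and at which sizes. SortUCB [SSD] always sorts the best $L$ arms at the largest size $L$. Its regret matches the lower bound of [SSD] only in special cases, and that paper leaves better order learning and tighter bounds open.

General theory expresses the optimal regret as a semi-infinite program (Graves & Lai, 1997). Here its constraints range over a union of $M!$ cones, and no efficient way to solve or approximate it was known.

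**Contributions.** We give an algorithm, RankCert, whose leading regret term in SSD-CMAB is within $O(\log^3M)$ of the Graves–Lai bound (Theorem 1). Its running time and lower-order term are polynomial. To our knowledge, no earlier polynomial-time algorithm had a ratio bounded by any function of $M$ and $L$.

The main tool is a repair routine. Given a sampling plan, it either finds an instance that the plan fails to exclude, or enlarges the plan at polylogarithmic cost so that it excludes all confusing instances.

For the set dependent model of [SSD], we obtain the ratio $O(L)$ (Theorem 2) and show that its exponent is conditionally optimal (Theorem 3). The hard action sets admit offline optimization by sorting.

## 2 The SSD-CMAB Problem

**Notations.** Write $[n]=\{1,\dots,n\}$, $(a,b]=\{a+1,\dots,b\}$ and $x_+=\max\{x,0\}$. For weights $w\ge0$, let $\|v\|_w^2=\sum_{i,\ell}w_{i\ell}v_{i\ell}^2$.

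A super arm is a nonempty set $S\subseteq[M]$ with $|S|\le L$, where $2\le L\le M$. Playing $S$ reveals independent rewards $\mathcal N(\mu_{i,|S|},1)$ for $i\in S$. A pair $(i,\ell)$ is a *cell*, and $d=ML$ is the size of the problem.

**Order preservation.** The matrix $\mu$ belongs to $\Theta$, the set of real matrices for which some ranking of the arms makes every column nonincreasing. Ties are allowed.

Let $S^*$ be an optimal super arm, with size $\ell^*$ and mean reward $r^*$. Let $\Delta_S$ be the gap of $S$, and let $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\Delta_{S_t}$. The cells of $S^*$ are called *free*, because they can be sampled without regret.

An instance is *regular* if its means lie in $[0,1]$, $S^*$ is unique, and the free cells have distinct means. The bounds for SortUCB need at least this much. Let $\gamma$ be the minimum of $1$, the nonzero gaps, and the distances between free means. The learner does not know $\gamma$.

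A *design* assigns a number of plays $\eta_S\ge0$ to each super arm. Let $\mathrm{cost}(w)$ be the least regret $\sum_S\eta_S\Delta_S$ of a design that samples each cell $(i,\ell)$ at least $w_{i\ell}$ times.

**Definition 1.** A matrix $\lambda\in\Theta$ is *pinned* if it agrees with $\mu$ on the free cells. An *alternative* is a pinned matrix in which $S^*$ is not optimal. Weights $w$ are *feasible* if $\|\lambda-\mu\|_w\ge1$ for every alternative. They form a *certificate* if this inequality holds for every $\lambda\in\Theta$ in which $S^*$ is not optimal. Set
$$C(\mu)=\inf\{\mathrm{cost}(w): w\text{ feasible}\}.$$

Our algorithm explores and then commits to one super arm. Such an algorithm is *$\delta$-sound* if, on every instance in $\Theta$, it commits to a suboptimal super arm with probability at most $\delta$. We write $\Lambda=\log(1/\delta)$ and assume $\Lambda\ge1$.

## 3 Algorithm: Certifying the Ranking

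**Definition 2.** An *$\alpha$-repair routine* receives a regular $\mu$ and weights $w$ that are positive on the non-free cells. It returns either an alternative $\lambda$ with $\|\lambda-\mu\|_w<1$, or feasible weights of cost at most $\alpha\,\mathrm{cost}(w)$.

The ellipsoid method turns such a routine into a certificate of cost $O(\alpha)C(\mu)$ (Lemma 5). Algorithm 1 uses this certificate in a standard estimate-and-verify loop.

**Algorithm 1 (RankCert).** For epochs $j=1,2,\dots$, put $m_j=2^j\lceil\sqrt\Lambda\rceil$ and $\beta_j=64\lceil\Lambda+d+j^2\rceil$.

1. *Estimation Phase.* Draw $m_j$ fresh samples of each cell and compute $\hat\mu\in\Theta$ as in Appendix B. If $\hat\mu$ is not regular, start the next epoch.
2. *Planning Phase.* Compute a certificate $\tilde w$ for $\hat\mu$ by Lemma 5.
3. *Verification Phase.* Play a design for $\beta_j\tilde w$ that is cheapest under $\hat\mu$, rounding its plays up. Let $Y$ be the new empirical means. If $\|Y-\hat\mu\|_{\tilde w}\le1/2$, commit to the best super arm of $\hat\mu$.

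The rest of this section specifies the repair routine. Number the arms so that every column of $\mu$ is nonincreasing, and set $w=0$ on the free cells.

**Prices.** Let $\Delta_\ell=r^*-\sum_{i\le\ell}\mu_{i\ell}$. Let $\tau_\ell\ge\mu_{\ell\ell}$ solve $\sum_{i\le\ell}(\tau_\ell-\mu_{i\ell})_+=\Delta_\ell$. Define
$$c_{i\ell}=(\tau_\ell-\mu_{i\ell})_+,\qquad \Gamma(w)=\sum_\ell\Delta_\ell\max_iw_{i\ell}+\sum_{i,\ell}c_{i\ell}w_{i\ell}.$$
The price $c_{i\ell}$ is nondecreasing in $i$ and vanishes on free cells.

Put $n_\ell=\max_iw_{i\ell}$ for $\ell\ne\ell^*$, and $n_{\ell^*}=\gamma^{-2}+L\max_iw_{i\ell^*}$. The *budget* of arm $i$ is
$$s_i=\Gamma(w)/M+\sum_\ell c_{i\ell}w_{i\ell}.$$
Budgets sum to at most $2\Gamma(w)$. They fall into $J=\lfloor\log_2M\rfloor+2$ dyadic groups, within each of which they differ by a factor of at most two.

**Bundles.** A *scale* is a power of two $\sigma\le L$. Fix an arm $i$, a scale $\sigma$ and a depth $0\le P\le i-2$. A *bundle* is an array $y_{\ell b}\in[0,n_\ell]$ indexed by $\ell\in[L]$ and $P<b\le\min\{P+\sigma,i-1\}$. It represents $y_{\ell b}/\sigma$ comparisons of $i$ with $b$ at size $\ell$. Its price and evidence are
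$$\frac1\sigma\sum_{\ell,b}c_{i\ell}y_{\ell b}\qquad\text{and}\qquad\sum_{\ell,b}y_{\ell b}(\mu_{b\ell}-\mu_{i\ell})^2 .$$
A bundle is *good* if its price is at most $2s_i$ and its evidence is at least $1$. Finding one is a fractional knapsack problem.

Let $D_i(\sigma)$ be the largest depth that admits a good bundle, and let $y^{i\sigma}$ be such a bundle. If there is none, put $D_i(\sigma)=-1$ and $y^{i\sigma}=0$.

**Test for size $\ell^*$.** This test passes if $\sum_\ell w_{i\ell}(\mu_{\ell^*\ell}-\mu_{i\ell})^2\ge1$ for every $i>\ell^*$.

**Test for size $k\ne\ell^*$.** Write $x_i=\mu_{ik}$, and let $\mathrm{top}(v)$ be the sum of the $k$ largest entries of $v$. Choose a rational $\rho>0$ with $k/n_k\le\rho^2\le4k/n_k$. For $h\ge x_k$ and each scale $\sigma\le k$, define
$$P(h)=\max\Big\{P\le k:\ n_k\sum_{b\le P}(h-x_b)_+^2\le1\Big\},$$
$$W_\sigma(h)=\big\{i>4k:\ \sigma w_{ik}(h-x_i)^2<1\ \text{ and }\ D_i(\sigma)<P(h)\big\}.$$
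Informally, $W_\sigma(h)$ holds the arms that neither direct samples nor comparisons keep below level $h$. It shrinks as $h$ grows and is eventually empty.

By binary search, find the first point $h_\sigma$ of the grid $x_k+(\rho/k)\mathbb Z_{\ge0}$ at which $|W_\sigma(h_\sigma)|<2\sigma J$. If $h_\sigma>x_k$, put $g_\sigma=h_\sigma-\rho/k$. In that case, choose a set $A_\sigma\subseteq W_\sigma(g_\sigma)$ of $2\sigma$ arms from one budget group, and put $U_\sigma=[P(g_\sigma)]\cup A_\sigma$.

Let $\tilde x_i$ be the maximum of $x_i$ and all $g_\sigma$ with $i\in U_\sigma$. The test passes if
$$\mathrm{top}(\tilde x)+3\rho\le r^*.\tag{1}$$
The *exceptional arms* for size $k$ are $E_k=\{i:i\le4k\}\cup\bigcup_{\sigma\le k}W_\sigma(h_\sigma)$.

**Repair.** Suppose that all tests pass. Put $H=\sum_{a\le M}1/a$ and
$$z^\sigma_{i\ell}=\frac1\sigma\sum_by^{i\sigma}_{\ell b},\qquad v^\sigma_{a\ell}=\frac1\sigma\sum_i\sum_{b\ge a}\frac{y^{i\sigma}_{\ell b}}{b-a+1}.$$
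The routine returns $8w'$, where
$$w'_{a\ell}=w_{a\ell}+n_\ell\mathbf 1\{a\le\ell\}+\sum_\sigma\Big(z^\sigma_{a\ell}+\min\{Hn_\ell,v^\sigma_{a\ell}\}\Big)+\frac{n_\ell\mathbf 1\{a\in E_\ell\}}{1+\ell c_{a\ell}/\Delta_\ell}.\tag{2}$$
The last term is omitted for $\ell=\ell^*$.

## 4 Theoretical Analysis

### 4.1 Instance Dependent Upper Bound

**Theorem 1.** *RankCert is $\delta$-sound. On every regular SSD-CMAB instance, its expected regret before committing is at most*
$$O(\log^3M)\,C(\mu)\,\Lambda+\mathrm{poly}(M/\gamma)\sqrt\Lambda .$$
*Its expected total running time before committing, rounds included, is $\mathrm{poly}(M,1/\gamma,\Lambda)$. In particular, $\delta=1/T$ gives*
$$\mathrm{Reg}_T\le O(\log^3M)\,C(\mu)\log T+\mathrm{poly}(M/\gamma)\sqrt{\log T}.$$
*Moreover, for rational $\mu$, the value $C(\mu)$ can be approximated within $O(\log^3M)$ in time polynomial in the input length.*

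The proof uses only that rewards are independent and $1$-sub-Gaussian. The upper bound therefore also covers independent $[0,1]$-valued rewards.

### 4.2 Instance Dependent Lower Bound

The following known result shows that $C(\mu)$ is the right benchmark. A policy is *consistent* if its regret is $o(T^p)$ for every $p>0$ and every instance in $\Theta$.

**Proposition 1** (Graves & Lai, 1997; Combes et al., 2017, Theorem 1; Kaufmann et al., 2016, Lemma 1)**.** *Let $\mu$ be regular. Every consistent policy satisfies $\liminf_T\mathrm{Reg}_T/\log T\ge2C(\mu)$. Every $\delta$-sound algorithm that commits almost surely has expected regret at least $2C(\mu)\log(1/(2.4\delta))$ before committing.*

**Remark 1 (Comparison with earlier bounds).** Each of the following losses is unbounded, already for $L=2$.

- With columns $(0.9,0.1)$ and $(0.2+\varepsilon,0.2)$, we have $C(\mu)=O(1)$. SortUCB pays order $\varepsilon^{-2}\log T$ to sort at size two.
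- With columns $(0.9,0.9-\varepsilon)$ and $(0.4,0.1)$, size two reveals the ranking, so again $C(\mu)=O(1)$. A policy that is consistent without order preservation pays $\Omega(\varepsilon^{-1}\log T)$.
- With columns $(1,0,\dots,0)$ and $(\frac34,\frac14-\varepsilon,\dots,\frac14-\varepsilon)$, the lower bound of [SSD] is $O(M+1/\varepsilon)$. Yet $C(\mu)=\Omega(M/\varepsilon)$, since any one arm $i\ge2$ can be raised by just over $\varepsilon$ at size two.

### 4.3 Sketch of Proof

Appendix C proves four lemmas. The first bounds the cost of the repair.

**Lemma 1.** *For all weights, $\Gamma/2\le\mathrm{cost}\le\Gamma$. Also, $\Gamma(w')=O(\log^2M)\,\Gamma(w)$.*

The second rests on an averaging argument. If the arms of $A_\sigma$ were jointly hard to promote, the best of them could afford their average allocation and would have a good bundle.

**Lemma 2.** *If a test fails, an alternative with $\|\lambda-\mu\|_w^2=O(\log M)$ can be constructed in polynomial time.*

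The third handles all rankings at once. It approximates each top set of a competing ranking by a prefix of the true ranking, and the harmonic weights in (2) absorb the error.

**Lemma 3.** *If all tests pass, then $8w'$ is feasible.*

Running the construction on a suitable $O(\log M)$ multiple of $w$ thus gives an $O(\log^3M)$-repair routine. Theorem 1 follows from Lemma 5 and the next lemma.

**Lemma 4.** *Suppose RankCert uses a polynomial-time $\alpha$-repair routine with $\alpha\le\mathrm{poly}(d)$. Then it is $\delta$-sound. On regular instances, its expected regret before committing is $O(\alpha)C(\mu)\Lambda+\mathrm{poly}(d/\gamma)\sqrt\Lambda$, and its expected running time is $\mathrm{poly}(d,1/\gamma,\Lambda)$.*

## 5 Extension to Set Dependent Combinatorial Bandits

In SD-CMAB [SSD], the feasible super arms are partitioned into classes. The columns of $\mu$ are indexed by classes and again share a ranking.

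We consider action sets given as lists of disjoint *blocks*. A block consists of all $j$-subsets of some set of arms, for some $j\le L$, and lies in one class. This representation includes SSD-CMAB and all explicitly listed action sets.

A cell is now an (arm, class) pair that occurs in some super arm. Let $d$ be the length of the description, which we take to bound the number of cells. We assume that there are at least two classes. Regularity now also requires the class of $S^*$ to be a single block, as it is in SSD-CMAB. The other definitions, Proposition 1 and Lemma 4 carry over.

**Theorem 2.** *SD-CMAB has a polynomial-time $4L$-repair routine. Hence Theorem 1 holds for SD-CMAB with ratio $O(L)$, and with $d$ replacing $M$ in the polynomials.*

Exhaustive search over rankings and super arms gives ratio $O(1)$ in exponential time. We show that the loss in Theorem 2 is essentially unavoidable under the following assumption, which we state for randomized algorithms.

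**Hypergraph Dense versus Random conjecture** (Chlamtáč et al., 2017, Conjecture 1.5)**.** Fix $q$ and $0<\beta<\beta'<q-1$, and let $u^{1+\beta}\le N^{(1+\beta')/2}$. No polynomial-time algorithm distinguishes, with high probability, between the following $q$-uniform hypergraphs on $N$ vertices:

- a random one with edge probability $N^{\beta'-q+1}$;
- an adversarial one whose densest $u$-vertex subhypergraph has average degree $u^\beta$.

Call a policy *safe* if its regret is at most $\mathrm{poly}(d)\,T^{2/3}$ on all order-preserving instances with means in $[0,1]$. Standard UCB policies are safe.

**Theorem 3.** *Assume the conjecture and fix $\varepsilon>0$.*

*(a) No polynomial-time algorithm approximates $C(\mu)$ within $L^{1-\varepsilon}$ on regular instances.*

*(b) No $\delta$-sound algorithm has both expected regret $L^{1-\varepsilon}C(\mu)\Lambda+\mathrm{poly}(d/\gamma)\sqrt\Lambda$ and expected running time $\mathrm{poly}(d,1/\gamma,\Lambda)$ before committing, for all regular instances and all $\delta$.*

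*(c) There is a safe exponential-time policy $\pi^\circ$ with the following property. For every safe policy $\pi$ running in time $\mathrm{poly}(d,T)$, there are regular instances with arbitrarily large $L$, and horizons $T=\mathrm{poly}(d)$, on which $\mathrm{Reg}_T(\pi)\ge L^{1-\varepsilon}\,\mathrm{Reg}_T(\pi^\circ)$.*

*Under the randomized Exponential Time Hypothesis instead, (a) and (b) hold with ratio $M^{1/(\log\log M)^c}$ for some constant $c$.*

## 6 Conclusion

When means depend on set size, order preservation can be exploited almost optimally on every regular instance in polynomial time. When they depend on general classes, efficiency conditionally costs a factor of nearly $L$. We do not know whether the factor $\log^3M$ can be reduced to a constant. The lower bounds concern Gaussian rewards, and we have not optimized the polynomials.

## References

- Anonymous [SSD]. Set-size dependent combinatorial bandits. Manuscript under review.
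- V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.
- N. Brukhim, A. Pacchiano, M. Dudík and R. Schapire. On the hardness of bandit learning. arXiv:2506.14746, 2025.
- E. Carlsson, N. Mwai and F. Johansson. Latent order bandits. arXiv:2605.07304, 2026.
- R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA, 2000.
- L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.
- E. Chlamtáč, M. Dinitz and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. SODA, 2017. arXiv:1611.07866.
- R. Combes, S. Magureanu and A. Proutière. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.
- T. Cuvelier, R. Combes and E. Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. ALT, 2021.
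- R. Degenne, H. Shao and W. Koolen. Structure adaptive algorithms for stochastic bandits. ICML, 2020.
- K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.
- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- A. Gupta, V. Nagarajan and R. Ravi. Thresholded covering algorithms for robust and max-min optimization. Math. Program., 2014.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
- P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. STOC, 2017.
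- E. Pilliat, A. Carpentier and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. arXiv:2310.01133, 2023.
- B. Van Parys and N. Golrezaei. Optimal learning for structured bandits. arXiv:2007.07302, 2020.

## A Literature Review

Combes et al. (2017), Degenne et al. (2020) and Dong & Ma (2023) attain the exact asymptotic constant in broad structured models. They need to solve the Graves–Lai program or to find the closest alternative. Van Parys & Golrezaei (2020) treat convex structures, but $\Theta$ is not convex. Kveton et al. (2015) analyze UCB for semi-bandits with unrelated means. Cuvelier et al. (2021) solve the Graves–Lai program of that model efficiently for many action sets.

Pilliat et al. (2023) estimate the ranking of a matrix in $\Theta$ from passive samples. Carlsson et al. (2026) study bandits whose order belongs to a given list. Computational barriers are known for regret lower bounds in Markov decision processes (Boone & Maillard, 2025) and for general bandit function classes (Brukhim et al., 2025).

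Several of our tools are borrowed:

- The estimate-and-verify loop follows Chen et al. (2017) and Dong & Ma (2023).
- Repairing inside the ellipsoid method is the round-or-cut technique of Carr et al. (2000).
- Paying directly for a few exceptional elements is related to the thresholding of Gupta et al. (2014).
- The prefix in Lemma 3 comes from F. Riesz's rising sun argument.

The repair routines and the reduction are new.

## B Implementation of Algorithm 1

This appendix applies to both models.

**Designs.** In a block of $j$-subsets, the sample counts of designs with $t$ plays are exactly the vectors with $0\le v_i\le t$ and $\sum_iv_i=jt$. To realize such a vector, wrap consecutive intervals of lengths $v_i$ around a circle of length $t$. Each point is covered by $j$ distinct arms, and at most $M+1$ different sets occur. The regret is linear in $(t,v)$. Thus $\mathrm{cost}(w)$ is the value of a linear program of polynomial size, and rounding a design up adds $\mathrm{poly}(d)$ plays.

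**Estimation.** Clip the empirical means to $[0,1]$ and round them to multiples of $1/m_j$, obtaining $X$. Draw an arc $i\to i'$ if $X_{i\ell}>X_{i'\ell}+t$ in some column where both are cells. Take the least $t\ge0$ for which this graph is acyclic, and sort it topologically.

Let $\hat\mu_{i\ell}$ be the minimum of $X$ over the cells of column $\ell$ ranked at or above $i$, or $1$ if there are none. At $t=2\|X-\mu\|_\infty$, all arcs respect the true ranking. Hence $\hat\mu\in\Theta$ satisfies $\|\hat\mu-\mu\|_\infty\le3\|X-\mu\|_\infty$ on the cells.

**Lemma 5 (Planning).** *Every regular $\mu$ has a certificate of cost $O(C(\mu))$ with entries at most $\mathrm{poly}(d/\gamma)$. Given a polynomial-time $\alpha$-repair routine with $\alpha\le\mathrm{poly}(d)$, a certificate with such entries and cost $O(\alpha)C(\mu)$ can be computed in polynomial time.*

*Proof.* Every play that samples a non-free cell costs at least $\gamma$, so non-free weights are at most $\mathrm{cost}(w)/\gamma$. The constant weights $L/\gamma^2$ are feasible by Cauchy–Schwarz. Adding $L+1$ to a non-optimal column gives an alternative. Together these facts yield
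$$\frac{\gamma}{d(L+1)^2}\le C(\mu)\le\frac{dL^2}{\gamma^2}.$$

*From feasible weights to a certificate.* Let $w$ be feasible, with total non-free weight $\Omega$. Take $\epsilon$ between one half and one times $\min\{\gamma/3,1/(2L\sqrt\Omega)\}$. Let $\tilde w$ equal $4w$ on non-free cells and $\epsilon^{-2}$ on free cells. Its cost is $4\,\mathrm{cost}(w)$.

Suppose that $\|\lambda-\mu\|_{\tilde w}<1$ and that some $S$ beats $S^*$ in $\lambda\in\Theta$. The free entries of $\lambda$ are within $\epsilon$ of those of $\mu$, so they have the same strict order. Hence some strictly increasing piecewise linear $\psi$ with $|\psi(x)-x|\le\epsilon$ maps them to their values in $\mu$. Apply $\psi$ to the optimal column.

If $S$ belongs to that column, an outside arm of the block still exceeds an arm of $S^*$, and swapping them improves $S^*$. Otherwise, also add $L\epsilon$ to the column of $S$. In both cases we obtain an alternative $\lambda'$ with $\|\lambda'-\mu\|_w<\frac12+L\epsilon\sqrt\Omega\le1$, a contradiction. So $\tilde w$ is a certificate.

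*Finding feasible weights.* Double a budget $B$, starting from the lower bound on $C(\mu)$. Put $\xi=B/(4dL)$, and run the ellipsoid method on the non-free coordinates of
$$K_B=\{w\text{ feasible}:\ \mathrm{cost}(w)\le B,\ w\ge\xi\}.$$
A query violating either explicit constraint is cut off directly. At any other query, call the repair routine. It supplies either a violated linear constraint or feasible weights of cost at most $\alpha B$, in which case we stop.

All coordinates in $K_B$ are at most $B/\gamma$. If $B\ge4C(\mu)$, then $K_B$ contains a cube of side $\xi$: add any vector with entries in $[\xi,2\xi]$ to feasible weights of cost at most $2C(\mu)$. For such $B$, only polynomially many cuts are possible (Grötschel et al., 1988). Allowing that many steps per budget, we stop at some $B\le8C(\mu)$. ∎

## C Proof of Theorem 1

### C.1 Proof of Lemma 1

By the definition of $\tau_\ell$, we have $r^*=\ell\tau_\ell+\sum_i(\mu_{i\ell}-\tau_\ell)_+$. Hence, for $|S|=\ell$,
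$$\Delta_S=\sum_{i\in S}c_{i\ell}+\sum_{i\notin S}(\mu_{i\ell}-\tau_\ell)_+.\tag{3}$$
Since also $\Delta_S\ge\Delta_\ell$, each of the two sums in $\Gamma(w)$ is at most $\mathrm{cost}(w)$.

Conversely, fix $\ell$ and let $q<\ell$ be the number of arms with $\mu_{i\ell}>\tau_\ell$. Use
$$t=\max\Big\{\max_iw_{i\ell},\ \frac1{\ell-q}\sum_{i>q}w_{i\ell}\Big\}$$
plays. Give count $t$ to each arm in $[q]$ and count $w_{i\ell}$ to every other arm. If the counts total less than $\ell t$, then $t=\max_iw_{i\ell}$. In that case, increase counts in $(q,\ell]$, each to at most $t$, until the total is $\ell t$. By (3), the regret is at most $\sum_ic_{i\ell}w_{i\ell}+\Delta_\ell\max_iw_{i\ell}$.

The function $\Gamma$ is subadditive, so we bound the terms of (2) separately.

- The first two contribute $O(\Gamma(w))$.
- For each scale, $z^\sigma_{i\ell}\le n_\ell$ and $\sum c_{i\ell}z^\sigma_{i\ell}\le2\sum_is_i\le4\Gamma(w)$.
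- Each term of $v^\sigma_{a\ell}$ has $a\le b<i$, so $c_{a\ell}\le c_{i\ell}$. Therefore $\sum c_{a\ell}v^\sigma_{a\ell}\le4H\Gamma(w)$, and these weights are capped at $Hn_\ell$.
- There are at most $4k(1+J)$ exceptional arms for size $k$. Each receives weight at most $n_k$, at price at most $n_k\Delta_k/k$.

Summing over the $O(\log M)$ scales completes the proof. ∎

### C.2 Proof of Lemma 2

For a set $U$ of arms, define
$$F_\ell(U,\theta)=\sum_{i\in U}w_{i\ell}(\theta-\mu_{i\ell})_+^2+\sum_{i\notin U}w_{i\ell}(\mu_{i\ell}-\theta)_+^2 .$$
In this expression only, free cells have infinite weight, with $\infty\cdot0=0$.

**Lemma 6 (Gluing).** *Fix a column $k$. Let $U_1,\dots,U_p$ be sets with thresholds $\theta_{s\ell}$ such that $Q=\sum_{s,\ell}F_\ell(U_s,\theta_{s\ell})$ is finite. Then there is a pinned $\lambda$ with $\|\lambda-\mu\|_w^2\le Q$ and $\lambda_{ik}\ge\theta_{sk}$ for all $i\in U_s$.*

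*Proof.* Order the sets so that $\theta_{1k}\ge\dots\ge\theta_{pk}$. Put $t_{s\ell}=\min_{s'\le s}\theta_{s'\ell}$, with $t_{0\ell}=\infty$ and $t_{p+1,\ell}=-\infty$. Let $s(i)$ index the first set containing $i$, with $s(i)=p+1$ if there is none. Obtain $\lambda_{i\ell}$ by clipping $\mu_{i\ell}$ to $[t_{s(i),\ell},t_{s(i)-1,\ell}]$. Ranking the arms by $s(i)$, and then as in $\mu$, shows that $\lambda\in\Theta$.

A raised entry rises at most to $\theta_{s(i),\ell}$, and $i\in U_{s(i)}$. A lowered entry falls to some $\theta_{s'\ell}$ with $i\notin U_{s'}$. In both cases, its weighted squared change is at most a term of $Q$ belonging to that cell. In particular, free cells do not move. ∎

Suppose the test for $\ell^*$ fails at arm $i$. Replace row $i$ by row $\ell^*$, and increase its entry in column $\ell^*$ slightly. This gives an alternative of norm below $1$.

Now fix $k\ne\ell^*$. We claim that each $U_\sigma$ has thresholds of total cost at most $11$, with threshold $g_\sigma$ in column $k$. Write $A=A_\sigma$, $P=P(g_\sigma)$ and $a=\min A$. Note that $a>4k\ge P+\sigma+1$.

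*No arm of $A$ has a free cell.* If $4k<i\le\ell^*$, the bundle with the single entry $y_{\ell^*,k+1}=\gamma^{-2}$ has price zero and evidence at least $1$. Then $D_i(\sigma)\ge k\ge P$, so $i\notin A$.

*Column $k$.* The prefix $[P]$ contains every arm with $x_i>g_\sigma$. The definitions of $P(\cdot)$ and $W_\sigma$ therefore give $F_k(U_\sigma,g_\sigma)\le1+2\sigma/\sigma=3$.

*Other columns.* No arm of $A$ has a good bundle at depth $P$. For $i\in A$, the bundle $y_{\ell b}=w_{i\ell}$ has price at most $s_i$, so its evidence is below $1$. Since $\mu_{b\ell}\ge\mu_{a\ell}\ge\mu_{i\ell}$,
$$\sum_\ell w_{i\ell}(\mu_{a\ell}-\mu_{i\ell})^2<1/\sigma.\tag{4}$$

Let $\bar w_\ell=(2\sigma)^{-1}\sum_{i\in A}w_{i\ell}$. Form a bundle for arm $a$ by distributing mass $\sigma\bar w_\ell$ over $b=P+1,P+2,\dots$ in order, up to $n_\ell$ at each position. Since $\bar w_\ell\le n_\ell$, at most $\sigma$ positions are used. The price is
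$$\sum_\ell c_{a\ell}\bar w_\ell\le\frac1{2\sigma}\sum_{i\in A}s_i\le2s_a,$$
because $c_{a\ell}\le c_{i\ell}$ and $A$ lies in one budget group. Its evidence $\sum_\ell I_\ell$, split by columns, is thus below $1$.

Set $\theta_\ell=\mu_{P+1+\lfloor\sigma\bar w_\ell/n_\ell\rfloor,\,\ell}$, so that $\theta_\ell\ge\mu_{a\ell}$. Every position used has mean at least $\theta_\ell$, and every $b>P$ with larger mean has mass $n_\ell$. Hence
$$I_\ell\ge n_\ell\sum_{b>P}(\mu_{b\ell}-\theta_\ell)_+^2+\sigma\bar w_\ell(\theta_\ell-\mu_{a\ell})^2 .$$

Arms in $[P]$ contribute nothing to $F_\ell(U_\sigma,\theta_\ell)$. In column $\ell^*$ we have $\theta_{\ell^*}=\mu_{P+1,\ell^*}$, so no free cell contributes. Splitting $\theta_\ell-\mu_{i\ell}$ at $\mu_{a\ell}$ gives
$$F_\ell(U_\sigma,\theta_\ell)\le4I_\ell+2\sum_{i\in A}w_{i\ell}(\mu_{a\ell}-\mu_{i\ell})^2 .$$
By (4), these quantities sum to at most $8$. This proves the claim.

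Apply Lemma 6 to the sets $U_\sigma$. Nothing is lowered in column $k$, so that column becomes $\tilde x$. Now add $3\rho/k$ to its first $k$ entries in the new ranking. This addition has norm at most $(9n_k\rho^2/k)^{1/2}\le6$. If (1) fails, the result is an alternative of norm at most $\sqrt{11(1+\log_2L)}+6$. ∎

### C.3 Proof of Lemma 3

Fix a pinned $\lambda$, together with a ranking for it, and put $e=\lambda-\mu$. A *top set* is an initial segment of this ranking.

**Lemma 7.** *Let $U$ be a top set and let $P\ge0$. Let $A\subseteq U$ have at most $\sigma$ arms, all with $D_i(\sigma)\ge P$. Suppose that at least half of $(P,b]$ lies outside $U$ whenever $P<b<\max A$. Then $\|e\|_{w'}^2\ge|A|/(4\sigma)$.*

*Proof.* Let $i\in A$ and $y^{i\sigma}_{\ell b}>0$, so that $P<b<i$. Each $a\in(P,b]\setminus U$ has $\lambda_{a\ell}\le\lambda_{i\ell}$ and $\mu_{a\ell}\ge\mu_{b\ell}$. Thus $0\le\mu_{b\ell}-\mu_{i\ell}\le e_{i\ell}-e_{a\ell}$.

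There are at least $(b-P)/2$ such arms, and each satisfies $b-a+1\le b-P$. Squaring and averaging over them gives
$$(\mu_{b\ell}-\mu_{i\ell})^2\le2e_{i\ell}^2+4\sum_{a\le b}\frac{e_{a\ell}^2}{b-a+1}.$$
Multiply by $y^{i\sigma}_{\ell b}/\sigma$ and sum over $i\in A$, $\ell$ and $b$. The bundles are good, their entries are at most $n_\ell$, and $|A|\le\sigma$. Therefore
$$\frac{|A|}\sigma\le2\sum_{i,\ell}z^\sigma_{i\ell}e_{i\ell}^2+4\sum_{a,\ell}\min\{Hn_\ell,v^\sigma_{a\ell}\}e_{a\ell}^2\le4\|e\|_{w'}^2.\qquad∎$$

Assume from now on that $\|e\|_{w'}^2<1/8$. We show that no super arm beats $S^*$ in $\lambda$.

**Size $\ell^*$.** Suppose a super arm of this size does. Then the highest-ranked arm $i>\ell^*$ is ranked above arm $\ell^*$, so the top set ending at $i$ is contained in $[\ell^*-1]\cup\{i\}$. The passed test gives $D_i(1)\ge\ell^*-1$. Lemma 7 with $A=\{i\}$, $\sigma=1$ and $P=\ell^*-1$ yields $\|e\|_{w'}^2\ge1/4$, a contradiction.

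**Size $k\ne\ell^*$.** Write $\Delta=\Delta_k$ and $E=E_k$. By (1), $\rho\le\Delta/3$. For $h\ge x_k$, put
$$q_h=\#\{i:x_i>h\},\qquad a_h=\#\{i\in E:x_i\le h<\lambda_{ik}\},\qquad N_h=\#\{i\notin E:\lambda_{ik}>h\}.$$
Note that $q_h<k$. Every vector $v\ge x$ satisfies the layer-cake identity
$$\mathrm{top}(v)-\mathrm{top}(x)=\int_{x_k}^\infty\min\big\{k-q_h,\ \#\{i:x_i\le h<v_i\}\big\}\,dh.\tag{5}$$

*Step 1: the exceptional arms gain at most $\rho$.* Let $v_i=\max\{x_i,\lambda_{ik}\}$ on $E$ and $v_i=x_i$ elsewhere. Since $[k]\subseteq E$, some $S\subseteq E$ attains $\mathrm{top}(v)$. Put $u=\Delta_S-\Delta\ge0$. By (3), $\sum_{i\in S}c_{ik}\le\Delta+u$. The last term of (2) then gives
$$\sum_{i\in S}\frac1{w'_{ik}}\le\frac k{n_k}\Big(2+\frac u\Delta\Big).$$
By Cauchy–Schwarz, $\sum_{i\in S}|e_{ik}|\le\rho\sqrt{1+u/(2\Delta)}\le\rho+u$. Since $\mathrm{top}(v)-\mathrm{top}(x)\le\sum_{i\in S}|e_{ik}|-u$, identity (5) gives
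$$\int_{x_k}^\infty\min\{k-q_h,a_h\}\,dh\le\rho.\tag{6}$$

*Step 2: the other arms stay below the tested levels.* Suppose that $a_h<(k-q_h)/2$ and $N_h\ge1$. Let $\sigma$ be the largest scale not exceeding $\min\{N_h,k\}$. We claim that $h<h_\sigma$.

Suppose instead that $h\ge h_\sigma$. Let $U$ be the shortest top set containing $\sigma$ arms outside $E$. Every $i\in U$ has $\lambda_{ik}>h$, so $|U|\le q_h+a_h+\sigma\le2k$.

Choose $P\in\{0,\dots,M\}$ to maximize $|U\cap[P]|-|[P]\setminus U|$. Then:

- at least half of every interval $(b,P]$ lies in $U$;
- at least half of every interval $(P,b]$ lies outside $U$.

The first property gives $P\le2|U|\le4k$, so $[P]\subseteq E$. If $P>q_h$, the arms of $U\cap(q_h,P]$ are counted by $a_h$. In all cases, then, $P\le q_h+2a_h<k$.

The sequence $(h-x_b)_+^2$ is nondecreasing in $b$. On $[P]$ it is therefore a nonnegative combination of indicators of intervals $(b,P]$. Using the first property again, and $w'_{bk}\ge n_k$ for $b\le k$, we get
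$$n_k\sum_{b\le P}(h-x_b)_+^2\le2n_k\sum_{b\in U\cap[P]}(h-x_b)_+^2\le2\|e\|_{w'}^2<1.$$
Thus $P\le P(h)\le P(h_\sigma)$.

The $\sigma$ arms of $U\setminus E$ have indices above $4k$ and lie outside $W_\sigma(h_\sigma)$. Each therefore satisfies $w_{ik}e_{ik}^2\ge1/\sigma$ or $D_i(\sigma)\ge P$. If at least half satisfy the first condition, then $\|e\|_{w'}^2\ge1/2$. Otherwise Lemma 7 gives $\|e\|_{w'}^2\ge1/8$. Both are contradictions, which proves the claim.

*Step 3: summing over levels.* In the situation of Step 2 we have $h_\sigma>x_k$, so $A_\sigma$ exists. Its $2\sigma>\min\{N_h,k\}$ arms all satisfy $x_i\le h<\tilde x_i+\rho/k$. Consequently,
$$\min\{k-q_h,a_h+N_h\}\le2\min\{k-q_h,a_h\}+\min\big\{k-q_h,\ \#\{i:x_i\le h<\tilde x_i+\rho/k\}\big\}.$$
At every other level, $N_h=0$ or $a_h\ge(k-q_h)/2$, and the first term on the right already suffices. Integrating and using (5), (6) and (1), we obtain
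$$\mathrm{top}(\lambda_{\cdot k})\le\mathrm{top}(\tilde x)+3\rho\le r^*.$$
Hence $\lambda$ is not an alternative, and $8w'$ is feasible. ∎

### C.4 Proof of Lemma 4

Given the past, the sample counts of a Verification Phase are fixed. The standardized errors $Z$ of the cells are independent and satisfy $\mathbb Ee^{Z^2/4}\le\sqrt2$. Hence
$$\mathbb P\big(\|Y-\mu\|_{\tilde w}\ge1/4\big)\le2^{d/2}e^{-\beta_j/64}\le\delta e^{-j^2}.\tag{7}$$
If the best super arm of $\hat\mu$ is suboptimal for $\mu$, then $\|\mu-\hat\mu\|_{\tilde w}\ge1$. Committing then requires the event in (7). Summing over $j$ proves soundness.

Now let $\mu$ be regular. Let $G_j$ be the event that $\|X-\mu\|_\infty\le\epsilon_0$ in epoch $j$, where $\epsilon_0=1/\mathrm{poly}(d/\gamma)$ is sufficiently small. On $G_j$, the following hold.

- The estimate $\hat\mu$ is regular, has the same optimal super arm, and has parameter at least $\gamma/2$. Its gaps, and therefore its costs, are within a factor two of those of $\mu$.
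- The first certificate $w^\circ$ of Lemma 5 satisfies $\|\hat\mu-\mu\|_{w^\circ}\le1/2$. Thus $4w^\circ$ is feasible for $\hat\mu$, and $C(\hat\mu)=O(C(\mu))$.
- The entries of $\tilde w$ are at most $\mathrm{poly}(d/\gamma)$, so $\|\hat\mu-\mu\|_{\tilde w}\le1/4$. The algorithm commits unless the event in (7) occurs.

On $G_1$, the first epoch therefore has regret $O(\alpha)C(\mu)\Lambda+\mathrm{poly}(d/\gamma)\sqrt\Lambda$.

The entries of $\hat\mu$ are multiples of $1/m_j$, so a regular $\hat\mu$ has parameter at least $1/m_j$. Epoch $j$ thus always has time and regret at most $(dm_j)^c$, for an absolute constant $c$. Moreover, $\mathbb P(G_j^c)\le2d\,e^{-m_j\epsilon_0^2/8}$ once $m_j\ge2/\epsilon_0$. The first epoch on $G_1^c$ and all later epochs together contribute at most
$$2\sum_{j\ge1}(dm_{j+1})^c\big(\mathbb P(G_j^c)+\delta e^{-j^2}\big)\le\mathrm{poly}(d/\gamma)$$
to the expected time and regret. This proves the lemma. When $\delta=1/T$, a wrong commitment adds at most $L$ to $\mathrm{Reg}_T$. ∎

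## D Proof of Theorem 2

Give weight zero to pairs that are not cells. For a class $k$, let
$$\Phi_k(U,h)=F_k(U,h)+\sum_{\ell\ne k}\min_\theta F_\ell(U,\theta).$$
Checking each arm separately shows that
$$F_\ell(U\cup V,\min\{\theta,\theta'\})+F_\ell(U\cap V,\max\{\theta,\theta'\})\le F_\ell(U,\theta)+F_\ell(V,\theta').$$
Hence $\Phi_k(\cdot,h)$ is submodular. Its finiteness depends only on $U\cap S^*$, which must be a prefix of $S^*$. We enumerate these prefixes and use submodular minimization (Grötschel et al., 1988).

*Non-optimal classes.* For a cell $(i,k)$ in such a class,
$$\phi_{ik}(h):=\min_{U\ni i}\Phi_k(U,h)=\min\{\|\lambda-\mu\|_w^2:\lambda\text{ pinned},\ \lambda_{ik}\ge h\}.$$
Lemma 6 gives one inequality. For the other, take the top set $U=\{a:\lambda_{ak}\ge h\}$, with thresholds $\min_{a\in U}\lambda_{a\ell}$ in the other columns.

Choose $\epsilon>0$ with $\epsilon^2\sum w_{i\ell}\le1$. By binary search, find $h_{ik}$ with $\phi_{ik}(h_{ik})<1\le\phi_{ik}(h_{ik}+\epsilon)$. By sorting within each block, check whether some $S$ in class $k$ has $\sum_{i\in S}(h_{ik}+\epsilon)>r^*$.

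If so, glue the at most $L$ minimizing sets and add $\epsilon$ to column $k$. This gives an alternative of norm below $\sqrt L+1\le2\sqrt L$. If not, no super arm of class $k$ beats $S^*$ in any pinned matrix at distance below $1$ from $\mu$.

*The optimal class $k$.* Let $b$ be the weakest arm of $S^*$. For each arm $i\notin S^*$ of the block, minimize $\Phi_k(U,\mu_{bk})$ subject to $i\in U$ and $U\cap S^*=S^*\setminus\{b\}$.

If the value is below $1$, Lemma 6 with a slightly larger threshold gives an alternative of norm below $1$. Conversely, an alternative of norm below $1$ that improves on $S^*$ within this class yields such a set, namely $U=\{a:\lambda_{ak}>\mu_{bk}\}$.

We have either found an alternative of squared norm below $4L$ or shown that $w$ is feasible. Applying the procedure to $4Lw$ proves the theorem. ∎

## E Proof of Theorem 3

In Minimum $k$-Union, we are given nonempty sets $Q_1,\dots,Q_m\subseteq\mathbb Z_N$. The value OPT is the smallest size of a union of $k$ of them. Assume $3\le k\le m$.

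### E.1 The reduction

Put
$$R=16k^3,\qquad g=\frac1{64N^4Rm},\qquad h=Rg^2,\qquad x=\frac{1-(k-\frac12)h}{k}.$$
From best to worst, the arms are:

- two special arms $a$ and $b$;
- challengers $v=(t,p,i)\in\mathbb Z_N\times[R]\times[m]$, each with the shifted set $Q_v=Q_i+t$;
- $k-2$ fillers;
- tags $z_e$ for $e\in\mathbb Z_N$.

The classes are as follows.

| Class | Means | Super arms | Gaps |
|---|---|---|---|
| $\star$ | all $1$ | $\{a\}$ | $0$ |
| $e\in\mathbb Z_N$ | $\frac12$ for $a,b$; $0$ for tags; $\frac12-g$ otherwise | $\{b,z_e\}$ | $\frac12$ |
| | | $\{a,v,z_e\}$ for $e\in Q_v$ | $g$ |
| $\circ$ | $x+h$ for $a$; $x$ otherwise | $S_0=\{a,b\}\cup\text{fillers}$ | $(k-\frac32)h$ |
| | | any $k$ challengers with the same $(t,p)$ | $(k-\frac12)h$ |

The instance is regular, $L=k$, and both $d$ and $1/\gamma$ are polynomial in the input size. Let $Z=N/(g^2\,\mathrm{OPT})$.

Give tolerance $\epsilon_1=g/(8N)$ to the cells of the sets $\{a,v,z_e\}$. Give tolerance $\epsilon_2=h/(4k)\le\epsilon_1$ to the cells of $\{a\}$ and $S_0$. Call these cells *cheap*. Sampling each cheap cell $\epsilon^{-2}$ times, where $\epsilon$ is its tolerance, costs at most
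$$N^2Rm\,g\,\epsilon_1^{-2}+kh\,\epsilon_2^{-2}=2g^{-2}.$$

**Lemma 8.** *Suppose that $\lambda\in\Theta$ is within tolerance of $\mu$ on all cheap cells, and that $\{a\}$ is not optimal in $\lambda$. Then $\lambda_{be}\le\frac12+\epsilon_1$ for all $e$, and $\lambda_{be}\le\frac12-g+\epsilon_1$ for at least OPT values of $e$.*

*Proof.* The cheap cells force $a$ to rank above $b$ and above every challenger. Each $(a,e)$ is cheap, so $\lambda_{be}\le\lambda_{ae}\le\frac12+\epsilon_1$.

The super arm $\{a\}$ has value at least $1-\epsilon_2$. The tolerances imply that it beats $S_0$ and every super arm of each class $e$. A set of $k$ challengers with a member ranked below $b$ has value at most
$$(k-1)\lambda_{a\circ}+\lambda_{b\circ}\le1-h/2+k\epsilon_2=1-h/4,$$
so $\{a\}$ beats it too.

Some $k$ challengers with the same $(t,p)$ must therefore all rank above $b$. If $v$ is one of them and $e\in Q_v$, then $\lambda_{be}\le\lambda_{ve}\le\frac12-g+\epsilon_1$. ∎

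**Lemma 9.** $Z/2\le C(\mu)\le3Z$.

*Proof.* Give each cheap cell weight $\epsilon^{-2}$ and each cell $(b,e)$ weight $2/(g^2\,\mathrm{OPT})$. These weights are feasible by Lemma 8. They cost at most $2g^{-2}+Z\le3Z$.

For the lower bound, fix an optimal solution $I\subseteq[m]$, with union $V$. For each $(t,p)$, let $A^{tp}=\{(t,p,i):i\in I\}$. Define $\lambda^{tp}$ by ranking these arms between $a$ and $b$ and making three changes:

- In class $\circ$, raise $A^{tp}$ by $h$.
- In classes $e\in V+t$, lower $b$ by $g$.
- In the other classes $e$, raise $A^{tp}$ to $\frac12$. This changes no cell.

The super arm $A^{tp}$ now has value $1+h/2$, so $\lambda^{tp}$ is an alternative. Its entries lie in $[0,1]$.

Let $w$ be the sample counts of a design with $\|\lambda^{tp}-\mu\|_w\ge1$ for all $(t,p)$. Put $B_1=\sum_ew_{be}$ and $B_2=\sum_vw_{v\circ}$. Summing the constraints gives
$$Rg^2\,\mathrm{OPT}\cdot B_1+h^2B_2\ge NR.$$
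Since $h=Rg^2$, it follows that $B_1+hB_2\ge Z$. The regret of the design is at least $(B_1+hB_2)/2\ge Z/2$. ∎

### E.2 Part (a)

By Lemma 9, approximating $C(\mu)$ within $\alpha$ approximates OPT within $6\alpha$.

Fix a small $\eta>0$. In the conjecture, take $1+\beta=\beta'=1/\eta$, $q>(\beta'+2)/\eta$ and $u=\lfloor N^{\eta(1-\eta)}\rfloor$. Put $k=\lfloor u^{1+\beta}/q\rfloor=\Theta(N^{1-\eta})$, and use the hyperedges as the sets $Q_i$.

In the dense case, $\mathrm{OPT}\le u=O(k^\eta)$. In the random case, the probability that some $k$ vertices span $k$ hyperedges is at most
$$N^k\big(k^qN^{\beta'-q+1}\big)^k\le N^{k(\beta'+2-q\eta)}\to0.$$
Thus $\mathrm{OPT}>k$ with high probability. The gap between the cases is $\Omega(L^{1-\eta})$, and taking $\eta<\varepsilon$ proves (a).

Under ETH, Manurangsi (2017) shows that it is hard to distinguish an $N$-vertex graph with a $K$-clique from one whose $K$-vertex subgraphs all have density at most $1/\chi$, where $\chi=N^{1/(\log\log N)^{c_0}}$. Use the edges as sets, with $k=\binom K2$.

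The first case has $\mathrm{OPT}=K$. If $s$ vertices span $k$ edges, a random $K$-subset of them has expected density at least $K(K-1)/s^2$. The second case therefore has $\mathrm{OPT}\ge K\sqrt{\chi/2}$. Since $M=\mathrm{poly}(N)$, the ETH version of (a) follows.

### E.3 Part (b)

Suppose that an algorithm has the stated guarantees with ratio $\alpha\ge1$. Simulate it on the instance above. Take $\Lambda$ polynomial and large enough that the lower-order term is at most $C(\mu)\Lambda$. By Markov's inequality, with probability at least $7/8$ it commits in polynomial time with regret at most $32\alpha C(\mu)\Lambda$.

For the analysis, stop the algorithm when it commits or when its accumulated gaps under $\mu$ exceed $C(\mu)\Lambda/9$. Let $w$ be its expected sample counts under $\mu$. Let $\mathcal E$ be the event that it stops by committing to $\{a\}$.

Every alternative $\lambda$ has $\mathbb P_\lambda(\mathcal E)\le\delta$. If $\mathbb P_\mu(\mathcal E)\ge1/8$, change of measure (Kaufmann et al., 2016, Lemma 1) gives
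$$\tfrac12\|\lambda-\mu\|_w^2\ge\Lambda/8-\log2\ge\Lambda/16.$$
Then $8w/\Lambda$ is feasible, so $C(\mu)\Lambda/8\le C(\mu)\Lambda/9+1$. This is false for large $\Lambda$. Hence $\mathbb P_\mu(\mathcal E)<1/8$.

With probability at least $3/4-\delta$, the simulated regret divided by $\Lambda$ therefore approximates $C(\mu)$ within $O(\alpha)$. Taking a median of repeated runs contradicts (a), after an adjustment of $\varepsilon$ or $c$.

### E.4 Part (c)

Use the hypergraph parameters of Section E.2. Let $\pi$ be safe, with expected sample counts $w$ under $\mu$. Apply the Bretagnolle–Huber inequality to the event that $\{a\}$ is played at least $T/2$ times. For every $(t,p)$, it gives
$$\mathrm{poly}(d)\,T^{2/3}\ge\frac T4\min\{\gamma,h/2\}\exp\big(-\tfrac12\|\lambda^{tp}-\mu\|_w^2\big).$$
For a sufficiently large $T=\mathrm{poly}(d)$, we obtain $\|\lambda^{tp}-\mu\|_w^2\ge\frac12\log T$. The proof of Lemma 9 then gives $\mathrm{Reg}_T(\pi)\ge Z\log T/4$. In the dense case, this is at least $N\log T/(4ug^2)$.

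If $\pi$ runs in polynomial time, its expected regret can be estimated by repeated simulation. The conjecture therefore implies that, for infinitely many $N$, some hypergraph with $\mathrm{OPT}>k$ has
$$\mathrm{Reg}_T(\pi)\ge\frac{N\log T}{8ug^2}.\tag{8}$$

Define $\pi^\circ$ as follows. It checks by exhaustive search whether the action set comes from the reduction with $\mathrm{OPT}>k$. If so, it samples each cheap cell $O(\epsilon^{-2}\log(dT))$ times and each cell $(b,e)$ a number $O(N\log T/(k^2g^2))$ of times. It commits to $\{a\}$ if both of the following hold:

- every cheap estimate is within half its tolerance of $\mu$;
- the $N$ estimates of the cells $(b,e)$ sum to at least $N/2-kg/4$.

In every other case, it runs a standard UCB policy.

By Lemma 8, any $\lambda\in\Theta$ in which $\{a\}$ is not optimal either violates a tolerance or has $\sum_e\lambda_{be}\le N/2-kg/2$. With suitable constants, Gaussian tail bounds show that such an instance is accepted with probability at most $1/T$. Hence $\pi^\circ$ is safe.

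The same tail bounds show that $\mu$ is rejected with probability at most $1/T$. On $\mu$, for $T\ge d$, we therefore have
$$\mathrm{Reg}_T(\pi^\circ)=O\Big(\frac{N^2\log T}{k^2g^2}\Big).$$
Dividing (8) by this bound gives the ratio $\Omega\big(k^2/(Nu)\big)=\Omega\big(L^{2-\eta-1/(1-\eta)}\big)$. For small enough $\eta$ and large $N$, it exceeds $L^{1-\varepsilon}$. ∎
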